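\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Nearly sharp Gaussian approximation for Euclidean tests of structured rank correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear structure in the Kendall rank correlation matrix of $d$ variables can be tested with the Euclidean distance between the empirical matrix and its structured fit. Perreault, Ne\v{s}lehov\'a and Duchesne found the null limit of this statistic for fixed $d$. We show that, with $n$ observations, the error of their approximation is at most of order $(\sqrt{d/n}+d^2/n)\log^2 n$. The copula and the linear hypothesis are arbitrary, provided that the average asymptotic variance of the residuals is bounded away from zero. Explicit copulas attain each of the two terms up to logarithmic factors, and the approximation is uniformly valid exactly when $d=o(\sqrt n)$. The proof also gives a dimension-free bound for non-centered balls. Finally, we show that sign multipliers calibrate the same statistic correctly when $d=o(n)$, and that no test can keep the resulting size and power when $d/n\to\infty$.
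\end{abstract}

\noindent{\it Keywords:} Berry--Esseen bound, high dimension, Kendall's tau, multiplier bootstrap, $U$-statistic.

\section{Introduction}

Structured correlation matrices keep dependence models tractable when the number $d$ of variables is large. Tests of such structures should therefore remain reliable as $d$ grows. Let $\tau$ collect the $p=d(d-1)/2$ pair-wise Kendall's taus of a random vector with continuous margins, and let $\hat\tau$ be its empirical version based on $n$ observations. Perreault et al.\ (2020) proposed tests of
\[
H_0:\ \tau=B\beta\quad\text{for some }\beta\in[-1,1]^L,
\]
where the $p\times L$ matrix $B$ is given. With the projection $P=I_p-BB^+$, the two statistics that they recommend are
\[
M_{np}=\sqrt n\,\|P\hat\tau\|_\infty,\qquad E_{np}=n\|P\hat\tau\|_2^2 .
\]
Their Theorem~5.1 gives both null limits for fixed $d$, without a rate. Their Theorem~2.1, adapted from Chen (2018), is a Gaussian approximation over hyper-rectangles at the rate $n^{-1/6}$, up to logarithms. It allows $d$ to grow for $M_{np}$, but not for $E_{np}$.

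The main result of this paper is the worst-case rate for $E_{np}$. Under a weaker form of the assumptions of their Theorem~2.1, the error in their Theorem~5.1 is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
\min\Big(1,\ \sqrt{d/n}+d^2/n\Big).
\end{equation}
The first term dominates when $d\leqslant n^{1/3}$ and the second beyond that point.

For hyper-rectangles and sums of bounded independent vectors, the corresponding question was recently settled; see Lopes and Masini (2026), Chernozhukov et al.\ (2026), and He and Cheng (2026). For balls, the classical $n^{-1/2}$ bounds involve the reciprocals of six eigenvalues of the covariance in the case of sums (Zalesskii et al., 1989), and require nine positive eigenvalues in the case of $U$-statistics (Borovskikh et al., 1997). Xu et al.\ (2019) and Fang and Koike (2024) reach the range $p=o(n)$ for isotropic sums at slower rates, and the latter show that this range is optimal. Further bounds for sums were obtained by Naumov et al.\ (2026), in terms of an effective dimension, and by Zhilova (2026), over ellipsoids. We do not claim to improve on these two papers for sums. However, passing from a sum to $\hat\tau$ by bounding the norm of the Hoeffding remainder already costs $d/\sqrt n$ in the isotropic case. This exceeds \eqref{eq:rate} whenever $1\ll d\ll\sqrt n$.

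The closest work is that of Chakraborty and Das (2026), who treat norms of $U$-statistics, including Kendall's tau, under fourth moment conditions. With a well-conditioned covariance matrix, their rate is $n^{-1/8}+(d^2/n)^{1/6}$. With an equicorrelated one, it is $(d^3/n)^{1/8}$, which requires $d=o(n^{1/3})$; see their Remark~2.4. The rate \eqref{eq:rate} covers both cases. We also calibrate $E_{np}$ in the wider range $d=o(n)$. For this, we combine the jackknife multiplier bootstrap of Chen (2018) with the sign randomization that Wang and Xu (2022) used for high-dimensional means.

Section~\ref{sec:prelim} sets out the notation and assumptions. Section~\ref{sec:null} states the upper and lower bounds, Section~\ref{sec:test} deals with calibration and power, and Section~\ref{sec:disc} lists the remaining gaps. All proofs are in the appendices.

\section{Preliminary considerations}\label{sec:prelim}

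\subsection{Notation}

From now on, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\xi\|_{L^m}=(\E\|\xi\|^m)^{1/m}$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line.

Let $X,X_1,\dots,X_n$, $n\geqslant3$, be i.i.d.\ vectors in $\mathbb R^d$ with continuous margins. For $i<j$, put $h_{ij}(x,y)=\mathrm{sign}\{(x_i-y_i)(x_j-y_j)\}$, and stack these functions into $h$. Then
\[
\tau=\E h(X_1,X_2),\qquad \hat\tau=\frac1{n(n-1)}\sum_{\nu\ne\eta}h(X_\nu,X_\eta),
\]
and $\Sigma=4\cov[\E\{h(X_1,X)\mid X_1\}]$ is the asymptotic covariance matrix of $\sqrt n\,\hat\tau$.

For a deterministic $p\times p$ matrix $P$, set
\[
T=\sqrt n\,P(\hat\tau-\tau),\qquad \Omega=P\Sigma P^\top,\qquad Z\sim\mathcal N_p(0,\Omega).
\]
We assume that $\Omega\neq0$. Its eigenvalues are $\lambda_1\geqslant\dots\geqslant\lambda_p$, and $\Lambda_k=(\sum_{r\geqslant k}\lambda_r^2)^{1/2}$ for $k\in\{1,2\}$. The quantity of interest is
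\[
\Delta_a=\sup_{t\geqslant0}\big|\Prob(\|T+a\|\leqslant t)-\Prob(\|Z+a\|\leqslant t)\big|,\qquad a\in\mathbb R^p.
\]
Note that $E_{np}=\|T+a\|^2$ with $a=\sqrt nP\tau$. Under $H_0$ and for $P=I_p-BB^+$, $\Delta_0$ is thus the Kolmogorov distance between $E_{np}$ and the weighted sum of chi-squares in Theorem~5.1 of Perreault et al.\ (2020). A fixed weighting matrix can be absorbed into $P$.

\subsection{Assumptions}

Let $R$ be any number such that $2\|P\{h(x,y)-\tau\}\|\leqslant R$ for all $x,y$. Then $\tr\Omega\leqslant R^2$. Our only assumption is a reverse inequality: for some $b\in(0,1]$,
\[
{\rm(E)}\qquad \tr\Omega\geqslant bR^2 .
\]
Theorem~2.1 of Perreault et al.\ (2020) assumes instead that
\[
{\rm(M.1)}\ \ \min_r\Omega_{rr}\geqslant\underline b,\qquad{\rm(M.2)}\ \ \max_r\sum_s|P_{rs}|\leqslant B_n .
\]
These conditions imply (E) with $R=4B_n\sqrt p$ and $b=\underline b/(16B_n^2)$. When $P=I_p-BB^+$, one can take $R=4\sqrt p$ whatever $B$ is. Condition (M.2) is then superfluous, and (M.1) is needed only on average over $r$.

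\section{Null distribution of the Euclidean statistic}\label{sec:null}

\subsection{High-dimensional error bounds}

The following theorem is our main result. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
If {\rm(E)} holds, then
\[
\Delta_0\leqslant C\log^2n\,\bigg(\sqrt{\frac d{bn}}+\frac{d^2}{b^2n}\bigg).
\]
\end{theorem}

When one eigenvalue carries a sizable part of the trace, we deduce Theorem~\ref{thm:main} from the next result. This result does not require (E) and does not involve the dimension. Since it allows $a\ne0$, it also applies under alternatives.

\begin{theorem}\label{thm:ball}
For $a\in\mathbb R^p$, let $\Theta_a=\tr\Omega-\lambda_1+\|a\|^2$ and $\varrho_a=(1+\Theta_a/\Lambda_2)^{1/2}\in[1,\infty]$, with $0/0=0$. Then
\[
\Delta_a\leqslant C\log^{3/2}n\ \frac{R\,\varrho_a}{\sqrt{n\Lambda_1}} .
\]
\end{theorem}

\begin{remark}\rm
Both proofs use only the symmetry and boundedness of $h$. Chakraborty and Das (2026) ask whether two eigenvalues bounded away from zero suffice for the rate $n^{-1/2}$. For i.i.d.\ data and bounded kernels of order two, Theorem~\ref{thm:ball} shows that they do, up to the factor $\log^{3/2}n$.
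\end{remark}

\subsection{Optimality}

Neither term in Theorem~\ref{thm:main} can be dropped, even under the stronger conditions (M.1) and (M.2). The copulas that show this are constructed in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $d$ be a multiple of $4$ that exceeds an absolute constant. There is a $p\times4$ matrix $B$ such that $P=I_p-BB^+$ satisfies {\rm(M.2)} with $B_n=3$, and such that each statement below holds for some copula that satisfies $H_0$ and {\rm(M.1)} with $\underline b=1/10$.
\begin{itemize}
\item[(a)] If $p\leqslant n$, then $\Delta_0\geqslant c\sqrt{d/n}$.
\item[(b)] With $g=p/(n+p)$, one has $\Delta_0\geqslant c\,g/\log^4(2/g)$.
\end{itemize}
\end{proposition}

The range of validity can be stated without logarithms. The proof is in Appendix~\ref{app:test}.

\begin{corollary}\label{cor:threshold}
If $d^2/n\to0$, then $\Delta_0\to0$ uniformly over all copulas and matrices $P$ that satisfy {\rm(E)} with a fixed $b$. If $d$ is a multiple of $4$ and $d^2/n\not\to0$, then $\Delta_0\not\to0$ for some sequence of models that satisfy $H_0$, {\rm(M.1)} and {\rm(M.2)} with fixed constants.
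\end{corollary}

\section{Size and power of a sign multiplier test}\label{sec:test}

In practice $\Omega$ is unknown. For $\nu\in\{1,\dots,n\}$, define
\[
\hat Y_\nu=2P\bigg\{\frac1{n-1}\sum_{\eta\ne\nu}h(X_\nu,X_\eta)-\hat\tau\bigg\},\qquad
E^*=\frac1n\bigg\|\sum_{\nu=1}^nw_\nu\hat Y_\nu\bigg\|^2,\qquad \hat t=\frac1n\sum_{\nu=1}^n\|\hat Y_\nu\|^2,
\]
where the multipliers $w_\nu$ are i.i.d.\ and independent of the data.

Perreault et al.\ (2020) use standard Normal multipliers. The diagonal part of $E^*$ then has conditional variance at least $2\hat t^2/n$. For a well-conditioned $\Omega$, this is of order $p^2/n$, whereas the variance of $\|Z\|^2$ is of order $p$. This is consistent with the vanishing sizes in their simulations.

We take $w_\nu=\pm1$ with equal probabilities instead, and use the $p$-value $\hat\alpha=\Prob(E^*\geqslant E_{np}\mid X_1,\dots,X_n)$. The diagonal part of $E^*$ is now exactly $\hat t$, and it reproduces the non-Gaussian part of $E_{np}$. The test therefore remains valid beyond the range of Corollary~\ref{cor:threshold}.

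\begin{theorem}\label{thm:sign}
Let $d$, $P$ and the copula depend on $n$, and suppose that $R^2/(n\Lambda_1)\to0$. This is the case if {\rm(E)} holds with a fixed $b$ and $d=o(n)$. Fix $\alpha\in(0,1)$ and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|Z\|^2$. Then
\[
\Prob(\hat\alpha\leqslant\alpha)-\Prob\big(\|Z+\sqrt nP\tau\|^2>c_\alpha\big)\to0 .
\]
In particular, $\Prob(\hat\alpha\leqslant\alpha)\to\alpha$ when $P\tau=0$.
\end{theorem}

No other procedure extends this conclusion to dimensions of larger order.

\begin{proposition}\label{prop:imp}
Suppose that $d/n\to\infty$ along multiples of $4$, and let $B$ and $P$ be as in Proposition~\ref{prop:lower}. There are two sequences of copulas that satisfy {\rm(M.1)} with $\underline b=1/10$ and have the following properties. The first satisfies $H_0$. Under the second, $\Prob(\|Z+\sqrt nP\tau\|^2>c_\alpha)\to1$. Yet for every test, the difference between the two rejection probabilities tends to $0$.
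\end{proposition}

Both results are proved in Appendix~\ref{app:test}.

\section{Discussion}\label{sec:disc}

When nothing is known about the dependence, the weighted chi-square approximation of $E_{np}$ is justified for $d=o(\sqrt n)$, and sign multipliers are justified for $d=o(n)$. The latter require no more computation than Normal multipliers.

Three gaps remain. The upper and lower bounds in Section~\ref{sec:null} differ by powers of $\log n$. Theorem~\ref{thm:sign} comes without a rate. Lastly, $P$ must be deterministic, so the statistics weighted by an estimated inverse covariance matrix, which Perreault et al.\ (2020) also treat for fixed $d$, are not covered.

\appendix

\section{Auxiliary lemmas}\label{app:aux}

\subsection{The Hoeffding decomposition}

Put $\delta=R/\sqrt n$ and
\[
Y_\nu=2P[\E\{h(X_\nu,X)\mid X_\nu\}-\tau],\qquad \psi_{\nu\eta}=P\{h(X_\nu,X_\eta)-\tau\}-(Y_\nu+Y_\eta)/2 .
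\]
The $Y_\nu$ are centered with covariance $\Omega$, and $\|Y_\nu\|\leqslant R$. Moreover, $\|\psi_{\nu\eta}\|\leqslant2R$ and $\psi_{\nu\eta}$ is degenerate, that is, it has mean zero given either argument. We have $T=W+D$, where
\[
W=\frac1{\sqrt n}\sum_\nu Y_\nu,\qquad D=\frac{\sqrt n}{n(n-1)}\sum_{\nu\ne\eta}\psi_{\nu\eta}.
\]

For martingale differences $d_\nu$ and $m\geqslant2$,
\begin{equation}\label{eq:rio}
\Big\|\sum_\nu d_\nu\Big\|_{L^m}^2\leqslant m\sum_\nu\|d_\nu\|_{L^m}^2 .
\end{equation}
The real case is due to Rio (2009). The vector case follows on taking scalar products with an independent standard Normal vector. Let $I\subseteq\{1,\dots,n\}$. Applying \eqref{eq:rio} twice to each of the sums over $\nu<\eta$ and $\nu>\eta$ shows that any bounded degenerate kernel $\phi$ satisfies
\begin{equation}\label{eq:deg}
\Big\|\sum_{\nu\ne\eta\in I}\phi(X_\nu,X_\eta)\Big\|_{L^m}\leqslant Cmn\sup\|\phi\| .
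\end{equation}
For fixed $y$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Big\|\frac1{\sqrt n}\sum_{\nu\in I}\ip y{Y_\nu}\Big\|_{L^m}\leqslant C\big(\sqrt{m\lambda_1}+m\delta\big)\|y\| .
\end{equation}

\begin{lemma}\label{lem:hoeff}
For $m\geqslant2$, one has $\|D\|_{L^m}\leqslant Cm\delta$ and
\[
\Big\|\,\|T\|^2-\|W\|^2-\frac4{n(n-1)}\sum_{\nu\ne\eta}\ip{Y_\nu}{\psi_{\nu\eta}}\Big\|_{L^m}\leqslant Cm^2\delta\big(\sqrt{\lambda_1}+\delta\big).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:deg}. The variable in the second equals $\|D\|^2+2G/\{n(n-1)\}$, where $G$ is the sum of $\ip{Y_\kappa}{\psi_{\nu\eta}}$ over distinct $\kappa,\nu,\eta$. Now $G$ is $8$ times the average, over all subsets $I$, of
\[
\Big\langle\sum_{\kappa\in I}Y_\kappa,\ \sum_{\nu\ne\eta\notin I}\psi_{\nu\eta}\Big\rangle .
\]
The two factors are independent. By \eqref{eq:bern} and \eqref{eq:deg}, $\|G\|_{L^m}\leqslant C\sqrt n(\sqrt{m\lambda_1}+m\delta)\,mnR$.
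\end{proof}

\subsection{Anti-concentration}

G\"otze et al.\ (2019) show that if $\Lambda_2>0$, then for every $a$, the density $f$ of $Q=\|Z+a\|^2$ satisfies
\begin{equation}\label{eq:gnsu}
\sup f\leqslant C(\Lambda_1\Lambda_2)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:anti}
The density of $\|Z+a\|$ is at most $C\varrho_a/\sqrt{\Lambda_1}$. Moreover, $\Prob(Q\in I)\leqslant C(|I|/\Lambda_1)^{1/2}$ for every interval $I$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\Omega$. The density of $(Z_1+a_1)^2$ at $y$ is at most $(2\pi\lambda_1y)^{-1/2}$. This gives the second claim when $\lambda_1>\Lambda_2$, and \eqref{eq:gnsu} gives it otherwise. The first claim is immediate if $\Lambda_2=0$, so let $\Lambda_2>0$.

Let $\zeta\sim\mathcal N(u,\lambda)$. Differentiating the Laplace transform of $\zeta^2$ shows that, for $\phi\geqslant0$,
\[
\E\{\zeta^2\phi(\zeta^2)\}=\lambda\,\E\phi(\zeta^2+\lambda\chi_2^2)+u^2\,\E\phi(\zeta^2+\lambda\chi_4^2),
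\]
where the chi-square variables are independent of $\zeta$. Hence $Q_J=\sum_{r\in J}(Z_r+a_r)^2$ satisfies $\E(Q_J;Q\in I)\leqslant|I|\,\E Q_J\sup f$. By the Cauchy--Schwarz inequality, $\E(Q_J^{1/2};Q\in I)\leqslant|I|(\E Q_J)^{1/2}\sup f$. The event $\{Q_J\geqslant Q/2\}$ therefore contributes at most $C(\E Q_J)^{1/2}\sup f$ to the density of $\sqrt Q$.

If $\lambda_1\leqslant\Lambda_2$, take $J=\{1,\dots,p\}$, for which $\E Q_J\leqslant2\Theta_a$. Otherwise take $J=\{2,\dots,p\}$, for which $\E Q_J\leqslant\Theta_a$. On the complementary event, $(Z_1+a_1)^2>Q/2$. Conditioning on $Q_J$ shows that this event contributes at most $C\lambda_1^{-1/2}\leqslant C\Lambda_1^{-1/2}$.
\end{proof}

\subsection{A dimension-free bound for convolution expansions}

In this subsection, $\mu$ is any centered law on a Euclidean space that is supported by the ball of radius $\delta$ about the origin. Its covariance is $V$, with eigenvalues $v_r$. Let $\gamma=\mathcal N(0,V)$ and $\mathcal D=\mu-\gamma$. Products of measures are convolutions, and a measure acts on functions by $\mu f(x)=\int f(x+\xi)\mu(d\xi)$. Sorting the terms of $(\gamma+\mathcal D)^n$ by the position of the $j$th factor $\mathcal D$ gives the identity of Bergstr\"om (1951): for $1\leqslant j\leqslant n$,
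\begin{equation}\label{eq:berg}
\mu^n-\gamma^n=\sum_{l=1}^{j-1}\binom nl\mathcal D^l\gamma^{n-l}+\sum_{k=0}^{n-j}\binom{k+j-1}{j-1}\mu^{n-j-k}\mathcal D^j\gamma^k .
\end{equation}
The next lemma bounds these terms on $f_s(x)=\exp(-s\|x\|^2)$. No inverse of $V$ appears.

\begin{lemma}\label{lem:key}
Let $j\geqslant1$ and $k\geqslant0$ be integers. Let $\eps>0$ and $s\in\mathbb C\setminus\{0\}$ satisfy
\[
\omega:=\delta/\eps\leqslant1/(50\sqrt j),\qquad 0\leqslant\re(1/s)\leqslant\eps^2\leqslant1/|s| .
\]
Put $S=(s^{-1}I+2kV)^{-1}$, $\beta^2=(k+j)\delta^2\tr(SVS^*)$ and $\varsigma=\eps^2-\re(1/s)$. Then, for real $x$,
\[
|\mathcal D^j\gamma^kf_s(x)|\leqslant\Big(\frac{Cj^{5/2}}{k+j}\Big)^j\omega^{j-1}\min(\omega,\beta+\delta\|Sx\|)\,
\frac{\exp\{\varsigma|s|^2(\|x\|^2+k\tr V)\}}{\prod_r(1+2k^2|s|^2v_r^2)^{1/4}} .
\]
\end{lemma}

\begin{proof}
Gaussian integration gives $\gamma^kf_s(x)=\prod_r(1+2ksv_r)^{-1/2}\exp(-x^\top Sx)$. For a function $g$, we have $\mathcal D(ge^{-x^\top Sx})=e^{-x^\top Sx}\,\mathcal Tg$, where
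\[
\mathcal Tg(x)=\int g(x+\xi)\,e^{A_1+A_2}\,\mathcal D(d\xi),\qquad A_1=-2\xi^\top Sx,\quad A_2=-\xi^\top S\xi .
\]
Define $N=S^*(\eps^2I+2kV)S$ and $\chi=k\tr(VN)$, and put $\|x\|_N^2=x^*Nx$ for complex $x$. The matrix $\re S=S^*\{\re(1/s)I+2kV\}S$ is positive semidefinite, $N=\re S+\varsigma S^*S$, and $\|S\|\leqslant|s|\leqslant\eps^{-2}$. Hence, for complex $x$ and real $\xi$,
\begin{equation}\label{eq:N}
\eps\|Sx\|\leqslant\|x\|_N,\qquad \|\xi\|_N^2\leqslant2\|\xi\|\,\|S\xi\|\leqslant2\|\xi\|^2/\eps^2 .
\end{equation}

\emph{Step 1: one application of $\mathcal T$.} Suppose that $g$ is entire and that $|g(x)|\leqslant K\exp(\kappa\|x\|_N^2)$ for all complex $x$, where $0\leqslant\kappa\leqslant1/4$. We claim that $\mathcal Tg$ is entire and that
\begin{equation}\label{eq:step}
|\mathcal Tg(x)|\leqslant\frac{CKj^{3/2}(1+\chi)}{k+j}\min(\omega,\beta+\delta\|Sx\|)\exp\Big\{\Big(\kappa+\frac1{4j}\Big)\|x\|_N^2\Big\}.
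\end{equation}
Fix a complex $x$ and a real $\xi\ne0$, and write
\[
u=\|x\|_N,\quad v=\|\xi\|_N,\quad w=\|\xi\|/\delta,\quad y=\delta\|S\xi\|,\quad \ell=|A_1|+(1+u)v .
\]
By \eqref{eq:N}, $|A_1|\leqslant2w\delta\|Sx\|\leqslant2\omega wu$ and $v\leqslant\sqrt2\,\omega w$. Thus $\ell\leqslant4\omega w(1+u)$, and
\begin{equation}\label{eq:ell}
\ell+2v^2\leqslant\frac{w^2}{16}+256\,\omega^2(1+u^2)\leqslant\frac{w^2}{16}+\frac{1+u^2}{8j}.
\end{equation}
The entire function $\varphi(z)=g(x+z\xi)e^{zA_1}$ satisfies $|\varphi(z)|\leqslant K\exp(\kappa u^2+|z|\ell+|z|^2v^2)$. Cauchy's estimate on discs of radius $1/\ell\leqslant1/v$ gives
\[
|\varphi^{(m)}(z)|\leqslant CK\ell^m\exp(\kappa u^2+\ell+2v^2),\qquad z\in[0,1],\ 0\leqslant m\leqslant3 .
\]
Since $\re A_2\leqslant0$, we have $|e^{A_2}-1-A_2|\leqslant|A_2|^2/2$. The integrand $\varphi(1)e^{A_2}$ of $\mathcal Tg(x)$ therefore differs from $\varphi(0)+\varphi'(0)+\varphi''(0)/2+A_2\varphi(0)$ by at most
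\begin{equation}\label{eq:rem}
CK\exp(\kappa u^2+\ell+2v^2)\,\big(\ell^3+\ell|A_2|+|A_2|^2\big).
\end{equation}
The subtracted expression is a polynomial of degree two in $\xi$, so its integral against $\mathcal D$ vanishes. Next, $|A_2|\leqslant wy$, $v^2\leqslant2wy$ and $y\leqslant\omega v$. It follows that
\begin{equation}\label{eq:poly}
\ell^3+\ell|A_2|+|A_2|^2\leqslant C(1+w^2)\big\{\delta\|Sx\|\,|A_1|^2+|A_1|y+(1+u)^3vy\big\}.
\end{equation}

For every complex matrix $M$,
\begin{equation}\label{eq:second}
\int\|M\xi\|^2e^{w^2/8}(\mu+\gamma)(d\xi)\leqslant4\tr(MVM^*).
\end{equation}
Indeed, $w\leqslant1$ under $\mu$. Under $\gamma$, use the Cauchy--Schwarz inequality with $\E\|M\xi\|^4\leqslant3(\E\|M\xi\|^2)^2$ and $\E e^{w^2/4}\leqslant\sqrt2$; the latter holds because $\tr V\leqslant\delta^2$.

As $2j\delta^2\leqslant\eps^2$, we have $(k+j)V\preceq\eps^2I+2kV$ and $j\tr(VN)\leqslant1$. Under either law, therefore,
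\[
(k+j)\E|A_1|^2\leqslant4u^2,\qquad (k+j)\E v^2\leqslant1+\chi,\qquad (k+j)\E y^2=\beta^2\leqslant\omega^2(1+\chi).
\]
Integrate \eqref{eq:rem} against $\mu+\gamma$, using \eqref{eq:ell}, \eqref{eq:poly}, \eqref{eq:second} and the Cauchy--Schwarz inequality. This gives
\[
|\mathcal Tg(x)|\leqslant\frac{CK}{k+j}\,e^{\{\kappa+1/(8j)\}u^2}(1+u)^3\Big\{\frac{\delta\|Sx\|}{1+u}+\beta\sqrt{1+\chi}\Big\}.
\]
Now \eqref{eq:step} follows from $\delta\|Sx\|\leqslant\omega u$ and $(1+u)^3\leqslant Cj^{3/2}e^{u^2/(8j)}$. By \eqref{eq:ell}, the integrand is dominated locally uniformly in $x$, so $\mathcal Tg$ is entire.

\emph{Step 2: iteration.} Start from $g=1$ and $\kappa=0$. Apply \eqref{eq:step} $j$ times, bounding the minimum by $\omega$ in all but the last step. Since $(1+\chi)^j\leqslant(Cj)^je^{\chi/4}$,
\[
|\mathcal T^j1(x)|\leqslant\Big(\frac{Cj^{5/2}}{k+j}\Big)^j\omega^{j-1}\min(\omega,\beta+\delta\|Sx\|)\exp\{(\chi+\|x\|_N^2)/4\}.
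\]
For real $x$, we have $|e^{-x^\top Sx}|\exp(\|x\|_N^2/4)\leqslant\exp(\varsigma|s|^2\|x\|^2)$.

It remains to absorb $e^{\chi/4}$ into the determinant. Put $z_r=2ksv_r$, so that $\re z_r\geqslant0$, and $q_r=|1+z_r|^2-1\geqslant|z_r|^2$. Then $\chi\leqslant\varsigma|s|^2k\tr V+\sum_r\chi_r$, where
\[
\chi_r=\frac12\re\frac{z_r}{1+z_r}\leqslant\frac{q_r}{2(1+q_r)} .
\]
From $e^{\chi_r}\leqslant1/(1-\chi_r)$ we get $e^{\chi_r/4}|1+z_r|^{-1/2}\leqslant(1+q_r/2)^{-1/4}$, and the lemma follows.
\end{proof}

\section{Proofs of the upper bounds in Section~\ref{sec:null}}\label{app:upper}

By scaling, assume that $R=1$. Then $\delta=n^{-1/2}$ and $\Lambda_1\leqslant\tr\Omega\leqslant1$.

\subsection{Proof of Theorem~\ref{thm:ball}}

Put $\mathfrak d=\varrho_a/\sqrt{\Lambda_1}\geqslant1$. We may assume that $\delta\mathfrak d\log^{3/2}n$ is below a small absolute constant. Then $n$ is large and $\|a\|^2\leqslant n$. Let $\mu$ be the law of $Y_1/\sqrt n$. Take $j=\lceil10\log n\rceil\leqslant n/2$ and $\eps=C_1j^{3/2}\delta$, where $C_1$ is a large absolute constant.

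\emph{Step 1: Poisson smoothing.} Given $W$ and $Z$, let $M$ and $M'$ be Poisson variables with means $\|W+a\|^2/(2\eps^2)$ and $\|Z+a\|^2/(2\eps^2)$. For $0<|\theta|\leqslant\pi$,
\[
\E e^{\ii\theta M}-\E e^{\ii\theta M'}=(\mu^n-\gamma^n)f_s(a),\qquad s=\frac{1-e^{\ii\theta}}{2\eps^2}.
\]
Here $\re(1/s)=\eps^2$, so Lemma~\ref{lem:key} applies with $\varsigma=0$ to every term of \eqref{eq:berg}.

Consider the $l$th term of the first sum, where $k=n-l\geqslant n/2$. By the choice of $C_1$,
\[
\binom nl\Big(\frac{Cl^{5/2}}n\Big)^l\omega^{l-1}\leqslant Cl^{3/2}2^{-l},\qquad
\beta+\delta\|Sa\|\leqslant C\delta|s|\Big(\sqrt{\Theta_a}+\frac{\sqrt{\lambda_1}}{1+|s|\lambda_1}\Big).
\]
Moreover, $\sum_{r<r'}\lambda_r^2\lambda_{r'}^2\geqslant\Lambda_1^2\Lambda_2^2/2$. Expanding the product to second order thus gives
\[
\prod_r(1+|s|^2\lambda_r^2/2)\geqslant c(1+|s|\Lambda_1)^2(1+|s|\Lambda_2)^2 .
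\]
In the second sum of \eqref{eq:berg}, the binomial coefficient is at most $(k+j)^j/j!$. The lemma is used there at points with $\|x\|\leqslant2\sqrt n$, where $\beta+\delta\|Sx\|\leqslant3|s|$. This sum is therefore at most $Cnj^{3/2}2^{-j}|s|\leqslant C|s|/n^2$. Altogether, $|(\mu^n-\gamma^n)f_s(a)|\leqslant C|s|\,G(|s|)$ with the decreasing function
\[
G(\sigma)=\frac{\delta}{\sqrt{\sigma\Lambda_1(1+\sigma\Lambda_2)}}\Big(\sqrt{\Theta_a}+\frac{\sqrt{\lambda_1}}{1+\sigma\lambda_1}\Big)+\frac1{n^2}.
\]

The differences $\Prob(M\leqslant m)-\Prob(M'\leqslant m)$ are the Fourier coefficients of the function $(\E e^{\ii\theta M}-\E e^{\ii\theta M'})/(1-e^{\ii\theta})$. Since $|1-e^{\ii\theta}|=2\eps^2|s|$, $|s|\geqslant|\theta|/(\pi\eps^2)$ and $\eps^{-2}\leqslant n$,
\[
\Delta':=\sup_m|\Prob(M\leqslant m)-\Prob(M'\leqslant m)|\leqslant C\int_0^nG(\sigma)\,d\sigma\leqslant C\delta\mathfrak d\log n .
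\]

\emph{Step 2: removal of the smoothing.} Let $H(t)=\Prob(\|W+a\|\leqslant t)-\Prob(\|Z+a\|\leqslant t)$ and $\bar\Delta=\sup|H|$. Put $t_m=\eps\sqrt{2(m+1)}$ and $\rho_m=\eps\sqrt{2\Gamma_{m+1}}$, where $\Gamma_{m+1}$ is a standard Gamma variable with shape $m+1$. By the relation between the Poisson and Gamma laws,
\[
\Prob(M\leqslant m)-\Prob(M'\leqslant m)=\E H(\rho_m).
\]
Also $\E(\rho_m-t_m)^2\leqslant2\eps^2$, so $|\rho_m-t_m|\leqslant3\eps$ with probability at least $7/9$. Every interval of length $2\eps$ in $[0,\infty)$ contains some $t_m$.

If $H(t)>0$, pick $t_m\in[t+3\eps,t+5\eps]$. By Lemma~\ref{lem:anti}, $H\geqslant H(t)-C\eps\mathfrak d$ on $[t,t+8\eps]$. Hence
\[
\Delta'\geqslant\tfrac79|H(t)|-\tfrac29\bar\Delta-C\eps\mathfrak d .
\]
If $H(t)<0$ and $t>5\eps$, the choice $t_m\in[t-5\eps,t-3\eps]$ gives the same inequality. If $H(t)<0$ and $t\leqslant5\eps$, then $|H(t)|\leqslant C\eps\mathfrak d$ directly. Thus $\bar\Delta\leqslant C(\Delta'+\eps\mathfrak d)\leqslant C\delta\mathfrak d\log^{3/2}n$.

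Finally, Lemma~\ref{lem:hoeff} with $m=\lceil\log n\rceil$ gives $\Prob(\|D\|>C\delta\log n)\leqslant1/n$. By Lemma~\ref{lem:anti}, $\Delta_a\leqslant\bar\Delta+C\delta\mathfrak d\log n+1/n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $n\geqslant16$ and $d^2\leqslant b^2n$. Let $K\geqslant2$ be an absolute constant, to be fixed in Step~3. By the Cauchy--Schwarz inequality, $\varrho_0^2\leqslant1+\sqrt p$. If $\lambda_1\geqslant b/(K\log n)$, the claim therefore follows from Theorem~\ref{thm:ball}.

Assume from now on that $\lambda_1<b/(K\log n)$, so that $\Lambda_2\geqslant b/(2\sqrt p)$. Put $\rho=\delta\sqrt{\Lambda_1}$. Since $\Lambda_1\geqslant b/d\geqslant\delta$, we have $\delta^2\leqslant\rho$. By \eqref{eq:gnsu}, the density $f$ of $\|Z\|^2$ satisfies
\begin{equation}\label{eq:dens}
\rho\sup f\leqslant C\sqrt{d/(bn)} .
\end{equation}

\emph{Step 1: the linear part of the Hoeffding remainder.} For $\nu\ne\eta$, let $q_\eta=\E(\ip{Y_\nu}{\psi_{\nu\eta}}\mid X_\eta)$. Set
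\[
J=\frac4n\sum_\eta q_\eta,\qquad Q_0=\|W\|^2+J .
\]
Then $\E q_\eta=0$, $|q_\eta|\leqslant2$ and $\E J^2\leqslant64/n$. The kernel $\ip{Y_\nu}{\psi_{\nu\eta}}-q_\eta$ is degenerate. By \eqref{eq:deg} and Lemma~\ref{lem:hoeff}, the $L^m$ norm of $\|T\|^2-Q_0$ is at most $Cm^2\rho$. Hence
\begin{equation}\label{eq:Q0}
\Prob\big(|\,\|T\|^2-Q_0|>C\rho\log^2n\big)\leqslant1/n .
\end{equation}
Let $\phi_0$ and $\phi_Z$ be the characteristic functions of $Q_0$ and $\|Z\|^2$.

\emph{Step 2: low frequencies.} We show that, for all $\sigma>0$,
\begin{equation}\label{eq:low}
|\phi_0(\sigma)-\phi_Z(\sigma)|\leqslant C(1+\sigma^2)\log n/n .
\end{equation}
As in the theory of quadratic forms (Bentkus and G\"otze, 1996), no term of order $n^{-1/2}$ arises.

Add one coordinate by setting $Y_\nu'=(Y_\nu,2q_\nu/\sqrt n)$ and $a=(0,\dots,0,1)$. The normalized sum of the $Y'_\nu$ is $W'=(W,J/2)$, and
\[
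\|W'+a\|^2=1+Q_0+J^2/4 .
\]
Let $\mu$ be the law of $Y_1'/\sqrt n$. It is supported by the ball of radius $\delta'=2/\sqrt n$, and its covariance satisfies $n\,a^\top Va\leqslant16/n$. Take $s=-\ii\sigma$ and $\eps=c_0/(1+\sigma)$, where $c_0\leqslant1$ is a small absolute constant. We may assume that $\omega=\delta'/\eps\leqslant1/100$, as \eqref{eq:low} is trivial otherwise.

Use \eqref{eq:berg} with $j=2$. The exponential factor in Lemma~\ref{lem:key} is at most $\exp\{c_0^2(\|x\|^2+4)\}$. When $x-a\sim\mu^{n-2-k}$, its mean is at most $C$, by \eqref{eq:rio} and the choice of $c_0$. The second sum in \eqref{eq:berg} thus contributes at most $C\omega^2\sum_{k\leqslant n}1/(k+2)\leqslant C\omega^2\log n$.

The first sum has the single term $n\mathcal D\gamma^{n-1}f_s(a)$. In the notation of the proof of Lemma~\ref{lem:key}, with $x=a$ and $k=n-1$,
\[
|A_1|\leqslant w,\qquad \E|A_1|^2\leqslant4\sigma^2a^\top Va,\qquad |A_2|\leqslant\sigma\delta'^2w^2,\qquad \re A_2\leqslant0 .
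\]
Since $\mathcal D$ annihilates $1+A_1+A_2$ and $|\gamma^{n-1}f_s(a)|\leqslant1$, \eqref{eq:second} yields
\[
n|\mathcal D\gamma^{n-1}f_s(a)|\leqslant n\int(|A_1|^2+|A_2|^2)e^{w}(\mu+\gamma)(d\xi)\leqslant C\sigma^2/n .
\]

Let $(Z,J_Z/2)\sim\gamma^n$. Removing $J^2/4$ and $J_Z^2/4$ from the two squared norms changes their characteristic functions by at most $C\sigma/n$. By symmetry, $\E(J_Ze^{\ii\sigma\|Z\|^2})=0$, so removing $J_Z$ costs at most $\sigma^2\E J_Z^2/2\leqslant C\sigma^2/n$. This proves \eqref{eq:low}.

\emph{Step 3: high frequencies.} Let $\xi=Y_1/\sqrt n$, $\hat\mu(y)=\E e^{\ii\ip\xi y}$ and $m=\lceil10\log n\rceil$. Suppose that a random vector $G$ is independent of $\xi$ and that $\|\ip\xi G\|_{L^m}\leqslant1/e$. Then
\begin{equation}\label{eq:cf}
\E|\hat\mu(G)|^k\leqslant e\,\E\exp(-G^\top\Omega G/9)+n^{-9},\qquad n/3\leqslant k\leqslant n .
\end{equation}
Indeed, by Markov's inequality, $\E(|\ip\xi G|^m\mid G)\leqslant1/n$ outside an event of probability $n^{-9}$. When this holds, $G^\top\Omega G/n\leqslant1$. Taylor's formula and $|y|^3\leqslant y^2+|y|^m$ then give $|\hat\mu(G)|\leqslant1-G^\top\Omega G/(3n)+1/n$.

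We now use the symmetrization argument of G\"otze (1979). Split $W=W_1+W_2$ into sums of $n_1,n_2\geqslant n/3$ terms, and let $\widetilde W$ be the difference of two independent copies of $W_2$. Conditioning on the first block and using the Cauchy--Schwarz inequality gives
\[
|\phi_0(\sigma)|^2\leqslant\E|\hat\mu(2\sigma\widetilde W)|^{n_1}.
\]
In addition,
\[
\E\exp(-4\sigma^2\widetilde W^\top\Omega\widetilde W/9)=\E|\hat\mu(\sqrt8\,\sigma Z/3)|^{2n_2}\leqslant\E|\hat\mu(\sqrt8\,\sigma Z/3)|^{n_2}.
\]
By \eqref{eq:bern}, both $G=2\sigma\widetilde W$ and $G=\sqrt8\,\sigma Z/3$ meet the condition of \eqref{eq:cf} when $\sigma\leqslant\sigma_1:=c/(\rho\log n)$. Two applications of \eqref{eq:cf} give $|\phi_0(\sigma)|^2\leqslant C\prod_r(1+c\sigma^2\lambda_r^2)^{-1/2}+Cn^{-9}$. Since $|\phi_Z(\sigma)|^2=\prod_r(1+4\sigma^2\lambda_r^2)^{-1/2}$,
\[
|\phi_0(\sigma)|+|\phi_Z(\sigma)|\leqslant C\exp\Big\{-c\sum_r\min(1,\sigma^2\lambda_r^2)\Big\}+Cn^{-4},\qquad\sigma\leqslant\sigma_1,
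\]
with constants that do not depend on $K$.

Let $\sigma\geqslant\sigma_0:=\sqrt{2Kp\log n}/b$. Then the sum in the exponent is at least $(K/2)\log n$. This is clear if that many eigenvalues exceed $1/\sigma$. Otherwise these eigenvalues add up to less than $b/2$. The others then add up to at least $b/2$ and contribute at least $\sigma^2b^2/(4p)$. For a suitable $K$, we conclude that $|\phi_0|+|\phi_Z|\leqslant Cn^{-4}$ on the possibly empty interval $[\sigma_0,\sigma_1]$.

\emph{Step 4: conclusion.} Apply Esseen's smoothing inequality with cutoff $\sigma_1\leqslant n$. Use $|\phi_0-\phi_Z|\leqslant C\sigma$ on $[0,1/n]$, the bound \eqref{eq:low} up to $\sigma_0$, and Step~3 beyond. This gives
\[
\sup_x|\Prob(Q_0\leqslant x)-\Prob(\|Z\|^2\leqslant x)|\leqslant C\,\frac{\log n}n(\log n+\sigma_0^2)+C\rho\log n\,\sup f .
\]
The first term is at most $Cd^2\log^2n/(b^2n)$. The theorem now follows from \eqref{eq:dens} and \eqref{eq:Q0}. \qed

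\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\subsection{A family of copulas}

Let $X=US$, where $U$ is uniform on $(0,1)$ and independent of a random vector $S\in\{-1,1\}^d$. The margins of $X$ are continuous. Write $H(S)=(S_iS_j)_{i<j}$. If $U_1>U_2$, then $X_1-X_2$ has the signs of $S_1$, so $h(X_1,X_2)=H(S_1)$. Consequently,
\[
\tau=\E H(S),\qquad \Sigma=4\cov[U\{H(S)-\tau\}]=\tfrac43\cov H(S).
\]
Ordering the sample by $U$ shows that $\sqrt n\,\hat\tau$ has the law of $\sum_\nu c_\nu H(S_\nu)$, where the $S_\nu$ are i.i.d.\ and $c_\nu=2(\nu-1)/\{\sqrt n(n-1)\}$. Note that
\[
c_\nu\leqslant\frac2{\sqrt n},\qquad\sum_\nu c_\nu^2=\frac43+\frac2{3(n-1)}\leqslant2,\qquad\frac1n\leqslant\sum_\nu c_\nu^4\leqslant\frac8n .
\]

Split the variables into four groups of equal size. Let $s^+$ and $s^-$ be constant on the groups, with values $(1,1,-1,-1)$ and $(1,-1,1,-1)$, and put $H^\pm=H(s^\pm)$. The values $2$, $-2$ and $0$ of $H^++H^-$ divide the pairs into three classes, of even sizes $4\binom{d/4}2$, $d^2/8$ and $d^2/4$. The vector $u_0=(H^+-H^-)/2$ equals $\pm1$ on the third class, vanishes elsewhere, and sums to zero. Choose $v\in\{-1,1\}^p$ that agrees with $u_0$ on the third class and sums to zero on each class.

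The columns of $B$ are the three class indicators and $v$. They are orthogonal, so (M.2) holds with $B_n=3$, and $P_{rr}\geqslant1/2$ when $d\geqslant8$. Moreover, $P$ annihilates the vector of ones, and $PH^\pm=\pm u$, where
\[
u=u_0-\frac{d^2}{4p}\,v,\qquad\min_r|u_r|\geqslant3/7,\qquad\|u\|\leqslant d/2 .
\]

Let $S$ be uniform on $\{-1,1\}^d$ with probability $\theta$ (type 1), uniform on $\{s^+,s^-\}$ with probability $\vartheta$ (type 2), and equal to $(1,\dots,1)$ otherwise. Then $\tau$ is constant on each class, so $H_0$ holds. Furthermore,
\[
\Omega=\tfrac43(\theta P+\vartheta uu^\top),
\]
so (M.1) holds with $\underline b=1/10$ if $\theta=1/2$ or $\vartheta=1/2$.

Let $I$ index the observations of type 1 and put $N=\sum_{\nu\in I}c_\nu^2$. We may write $T=T_1+\zeta u/\|u\|$, where $T_1=\sum_{\nu\in I}c_\nu PH(S_\nu)$. Given the types, $\zeta$ is independent of $T_1$ and is a sum of independent symmetric signs, with weights at most $d/\sqrt n$ and total variance at most $d^2$. Finally,
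\begin{equation}\label{eq:split}
\|T_1\|^2=\sum_{\nu\in I}c_\nu^2\|PH(S_\nu)\|^2+O,\qquad \E O^2=2\theta^2(p-4)\sum_{\nu\ne\eta}c_\nu^2c_\eta^2,
\end{equation}
where the off-diagonal part $O$ is centered and uncorrelated with the diagonal part.

\subsection{Proof of part (a)}

Take $\vartheta=1/2$ and $\theta=\kappa p/n$. Put $x_0=4\theta p/3$ and $y=K\theta d$. We choose $K\geqslant7$ large, then $\kappa\leqslant1/2$ small, and then $d$ large.

The standard deviation of $N$ is at least $c\sqrt{\theta/n}$. The point $(x_0-3y)/p$ thus lies within $C(K\sqrt\kappa+n^{-1/2})$ standard deviations of $\E N$. The Berry--Esseen error for $N$ is at most $C(\kappa p)^{-1/2}$. Hence $\Prob(pN\leqslant x_0-3y)\geqslant1/3$. By \eqref{eq:split}, $\|T_1\|^2\leqslant pN+O$ and $\Prob(O>y)\leqslant4/K^2$. Therefore
\[
\Prob(\|T_1\|^2\leqslant x_0-2y)\geqslant1/4 .
\]
Now condition on the types and on $T_1$. The ratio $y/(d^2/n)=K\kappa(d-1)/2$ is large. It follows that $\zeta^2\leqslant y$ with probability at least $c\min(1,\sqrt y/d)\geqslant c\sqrt{\theta/d}$. To see this, use Chebyshev's inequality if the variance of $\zeta$ is at most $y/4$, and the Berry--Esseen theorem otherwise. By symmetry, the further requirement $\zeta\ip u{T_1}\leqslant0$ at most halves this probability. Thus
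\[
\Prob(\|T\|^2\leqslant x_0-y)\geqslant c\sqrt{\theta/d},
\]
where $c$ does not depend on $K$.

On the Gaussian side, $\|Z\|^2=\lambda_1\chi_1^2+Q'$ with independent terms, $\lambda_1\geqslant cd^2$ and $Q'=\frac43\theta\chi^2_{p-5}$. Since $\E(x_0-Q')^2\leqslant C\theta^2d^2$,
\[
\Prob(\|Z\|^2\leqslant x_0-y)\leqslant\lambda_1^{-1/2}\,\E\big(\sqrt{x_0-Q'};\ x_0-Q'\geqslant y\big)\leqslant CK^{-3/2}\sqrt{\theta/d}.
\]
For large $K$, the two probabilities differ by at least $c\sqrt{\theta/d}$, which is of order $\sqrt{d/n}$. \qed

\subsection{Proof of part (b)}

Take $\theta=1/2$ and $\vartheta=0$, so that $T=T_1$. Put $p'=p-4$ and $\sigma^2=p+p^2/n$, and define
\[
A=(\|T\|^2-2p'/3)/\sigma,\qquad A'=(\|Z\|^2-2p'/3)/\sigma .
\]
Then $\sigma^2\E A'^2=8p'/9$. In \eqref{eq:split}, the diagonal part has variance at least $(p'^2/4)\sum c_\nu^4$, while $\E O^2\geqslant8p'/9-(p'/2)\sum c_\nu^4$. Hence
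\[
\E A^2-\E A'^2\geqslant cp^2/(n\sigma^2)=cg .
\]
Given the types, $\|T\|^2$ is a polynomial of degree four in independent signs, with mean $p'N$ and variance at most $C\sigma^2$. Bonami's inequality states that the $L^m$ norm of such a polynomial is at most $m^2$ times its $L^2$ norm. Applying it to $\|T\|^2-p'N$, and \eqref{eq:rio} to $N-\E N$, gives $\|A\|_{L^m}\leqslant C_2m^2$ for all $m\geqslant2$ and an absolute $C_2$. The same bound holds for $A'$. Truncating $A^2$ and $A'^2$ at $x^2$, where $x=eC_2m^2$, yields
\[
cg\leqslant2x^2\Delta_0+x^2e^{-m}.
\]
Taking $m=C\log(2/g)$ with $C$ large proves the claim. \qed

\section{Proofs from Section~\ref{sec:test} and proof of Corollary~\ref{cor:threshold}}\label{app:test}

\subsection{Proof of Theorem~\ref{thm:sign}}

Under (E), $\Lambda_1\geqslant bR^2/\sqrt p$, which gives the stated sufficient condition. Rescale so that $\Lambda_1=1$. Then $\lambda_1\leqslant1$ and $\delta\to0$. For a deterministic vector $a$, define
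\[
G_a(y_1,\dots,y_n)=\Big\|a+\sum_\nu y_\nu\Big\|^2-\sum_\nu\|y_\nu\|^2 ,
\]
and put $\xi_\nu=Y_\nu/\sqrt n$.

\emph{Step 1: two expansions.} We show that
\begin{align}
\|T+a\|^2-\hat t&=G_a(\xi_1,\dots,\xi_n)+O_P\{\delta(1+\|a\|)\},\label{eq:exp1}\\
E^*-\hat t&=G_0(w_1\xi_1,\dots,w_n\xi_n)+O_P(\delta).\label{eq:exp2}
\end{align}
Let $\Psi_\nu=2(n-1)^{-1}\sum_{\eta\ne\nu}\psi_{\nu\eta}$, and let bars denote averages over $\nu$. A direct calculation gives
\[
e_\nu:=\hat Y_\nu-Y_\nu=\Psi_\nu-\bar\Psi-\frac{Y_\nu}{n-1}-\frac{n-2}{n-1}\bar Y .
\]
By \eqref{eq:rio}, each of the four terms has $L^4$ norm at most $C\delta$. Expanding the squares in $\hat t$ therefore gives
\[
\hat t=\frac1n\sum_\nu\|Y_\nu\|^2+\frac2n\sum_\nu\ip{Y_\nu}{\Psi_\nu}+O_P(\delta^2).
\]
The second term is exactly the double sum in Lemma~\ref{lem:hoeff}, and $\ip aD=O_P(\delta\|a\|)$. This proves \eqref{eq:exp1}.

Replacing $X_1$ by an independent copy changes $e_2$ by at most $CR/n$ and makes it independent of $Y_1$. Thus $\|\ip{Y_1}{e_2}\|_{L^2}\leqslant C(\sqrt{\lambda_1}\,\delta+\delta^2)$, and so
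\[
\|\ip{\hat Y_1}{\hat Y_2}-\ip{Y_1}{Y_2}\|_{L^2}\leqslant C\delta .
\]
Now $E^*-\hat t=n^{-1}\sum_{\nu\ne\eta}w_\nu w_\eta\ip{\hat Y_\nu}{\hat Y_\eta}$, and the products $w_\nu w_\eta$, $\nu<\eta$, are orthonormal. This proves \eqref{eq:exp2}.

\emph{Step 2: Lindeberg's method.} The function $G_a$ is affine in each $y_\nu$, with linear part $2\ip{y_\nu}{a+\sum_{\eta\ne\nu}y_\eta}$. Let the $y_\eta$ be independent, each distributed as $\xi_1$, as $w_1\xi_1$, or as $\mathcal N_p(0,\Omega/n)$. By Rosenthal's inequality, the third absolute moment of the linear part given $y_\nu=y$ is at most
\[
C\big\{|\ip ya|^3+(y^\top\Omega y)^{3/2}+\delta\|y\|\,y^\top\Omega y\big\}\leqslant C\|y\|\big\{\|a\|\ip ya^2+y^\top\Omega y\big\}.
\]
By \eqref{eq:second}, the mean of this bound is at most $C\delta(1+\|a\|^3)/n$. Replacing the $\xi_\nu$ by Gaussian vectors one at a time thus changes $\E\phi(G_a)$ by $O\{\delta(1+\|a\|^3)\}$, for any $\phi$ with three bounded derivatives. With Gaussian arguments, $G_a=\|Z+a\|^2-\tr\Omega+O_P(n^{-1/2})$.

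The same argument applies to the pair of values of $G_0$ obtained from two independent sets of signs $w$ and $w'$. The vector $(w_\nu\xi_\nu,w'_\nu\xi_\nu)$ has a block diagonal covariance matrix, so the Gaussian version of this pair has independent components.

\emph{Step 3: passage to the limit.} Let $a=\sqrt nP\tau$. It suffices to consider subsequences along which $\|a\|$ has a limit in $[0,\infty]$ and each $\lambda_r$, set to zero for $r>p$, has a limit $l_r$. Then $\|Z\|^2-\tr\Omega$ converges in law to
\[
\sum_{r\geqslant1} l_r(\zeta_r^2-1)+\Big\{2\Big(1-\sum_{r\geqslant1} l_r^2\Big)\Big\}^{1/2}\zeta_0,
\]
where the $\zeta_r$ are i.i.d.\ standard Normal. The distribution function $F$ of this limit is continuous, and its support is an interval. Hence $c_\alpha-\tr\Omega$ tends to the unique root $x_\alpha$ of $F(x)=1-\alpha$.

By \eqref{eq:exp2} and Step~2, the first two moments of $\Prob(E^*-\hat t\leqslant x\mid X_1,\dots,X_n)$ tend to $F(x)$ and $F(x)^2$. As in Hoeffding (1952), this conditional distribution function converges to $F$ in probability, and the convergence is uniform because $F$ is continuous. Therefore $\hat\alpha=1-F(E_{np}-\hat t)+o_P(1)$.

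If $\|a\|\to\infty$, then both $E_{np}-\hat t$ and $\|Z+a\|^2-\tr\Omega$ equal $\|a\|^2+O_P(1+\|a\|)$, so both probabilities in the theorem tend to $1$. Otherwise, by tightness, \eqref{eq:exp1} and Step~2, these two variables have a common limit law along a further subsequence. This law has no atoms, by Lemma~\ref{lem:anti}. Both probabilities then tend to the mass that it gives to $(x_\alpha,\infty)$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

Take any sequence of models with (E) and $d^2/n\to0$, and rescale so that $\Lambda_1=1$. Step~1 above gives $\hat t=\tr\Omega+O_P(R^2/\sqrt n)$, and $R^2/\sqrt n\leqslant\sqrt{p/n}/b\to0$. By \eqref{eq:exp1} with $a=0$ and Step~2, $\|T\|^2-\tr\Omega$ and $\|Z\|^2-\tr\Omega$ have the same continuous limit law along the subsequences of Step~3. Hence $\Delta_0\to0$. The converse follows from Proposition~\ref{prop:lower}(b). \qed

\subsection{Proof of Proposition~\ref{prop:imp}}

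Use the model $X=US$ of Appendix~\ref{app:lower}, and put $\vartheta=n^{-1}(n/d)^{1/4}$. For the second sequence, let the $S_i$ be independent with means $\sqrt\vartheta\,s_i^+$. Then $\tau=\vartheta H^+$, so $a=\sqrt nP\tau$ satisfies $\|a\|^2\geqslant cn\vartheta^2d^2$. An off-diagonal entry of $\cov H(S)$ is at most $\vartheta$ in absolute value when the two pairs overlap, and is zero otherwise. Hence $\Lambda_1\leqslant C(d+\vartheta d^{3/2})$ and
\[
\|a\|^2/\Lambda_1\geqslant c\min\{(d/n)^{1/2},(nd)^{1/4}\}\to\infty .
\]
By Chebyshev's inequality, $\Prob(\|Z+a\|^2>c_\alpha)\to1$.

For the first sequence, replace $S$ by $s^-$ with probability $\vartheta/(1+\vartheta)$. Then $\tau=\vartheta(H^++H^-)/(1+\vartheta)$, so $H_0$ holds. The total variation distance between the two samples is at most $n\vartheta\to0$.

It remains to check (M.1). Under the second law, the products $(S_i-\E S_i)(S_j-\E S_j)$ are uncorrelated with each other and with all linear functions of $S$. Thus $\cov H(S)\succeq(1-\vartheta)^2I_p$. Under the first law, the same bound holds after division by $1+\vartheta$. As $P_{rr}\geqslant1/2$ and $\vartheta\to0$, both sequences satisfy (M.1) with $\underline b=1/10$ for large $n$. \qed

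\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bentkus, V. and G\"otze, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. {\it Ann. Probab.}, 24:466--490.

Bergstr\"om, H. (1951). On asymptotic expansions of probability functions. {\it Skand. Aktuarietidskr.}, 34:1--34.

Borovskikh, Yu. V., Puri, M. L., and Sazonov, V. V. (1997). Normal approximation of $U$-statistics in Hilbert space. {\it Theory Probab. Appl.}, 41(3).

Chakraborty, N. and Das, S. (2026). Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463.

Chen, X. (2018). Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. {\it Ann. Statist.}, 46:642--678.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

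Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. {\it Ann. Appl. Probab.}, 34. arXiv:2009.00339.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. {\it Z. Wahrsch. Verw. Gebiete}, 50:333--355.

G\"otze, F., Naumov, A., Spokoiny, V., and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. {\it Bernoulli}, 25:2538--2563.

He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\it Ann. Math. Statist.}, 23:169--192.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

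Perreault, S., Ne\v{s}lehov\'a, J. G., and Duchesne, T. (2020). Hypothesis tests for structured rank correlation matrices. arXiv:2007.09738.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. {\it J. Theoret. Probab.}, 22:146--163.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. {\it Biometrika}, 109:1117--1132.

Xu, M., Zhang, D., and Wu, W. B. (2019). Pearson's chi-squared statistics: approximation theory and beyond. {\it Biometrika}, 106:716--723.

Zalesskii, B. A., Sazonov, V. V., and Ulyanov, V. V. (1989). A precise estimate of the rate of convergence in the central limit theorem in Hilbert space. {\it Mat. Sb.}, 180:1587--1613.

Zhilova, M. (2026). Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195.
\par\endgroup

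\end{document}
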